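\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Qrot}{Q_{\mathrm{rot}}}
\newcommand{\LDA}{\mathrm{LDA}}
\newcommand{\NULL}{\textsc{Null}}
\newcommand{\PLA}{\textsc{Planted}}

\title{Statistical Queries Fail to Predict Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

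\begin{document}
\maketitle

\begin{abstract}
A superpolynomial lower bound for statistical query (SQ) algorithms is standard evidence that a noisy Gaussian estimation problem is intractable. Jia and Vijayaraghavan conjectured that this evidence is misleading for robust subspace recovery.

We give an instance of robust subspace recovery in $\R^n$ that has SQ complexity $n^{\Omega(\log n/\log\log n)}$ and is solvable in polynomial time. The samples are i.i.d., the null distribution is $N(0,I_n)$, and the planted distribution is rotated uniformly at random. The algorithm tolerates any constant rate of Gaussian noise, any constant rate of rerandomization, and adversarial perturbations of small constant norm, all at once. A second instance, which tolerates inverse polynomial perturbations, matches $n^{\Omega(1)}$ Gaussian moments exactly and has SQ complexity $\exp(n^{\Omega(1)})$. Both are solved by scoring each point through its inner products with the other points, and then running PCA.

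We also determine the dimensions in which the conjecture holds. With an inverse polynomial fraction of inliers, tractable instances that are hard for SQ tests exist in codimension $n^{o(1)}$, and do not exist in codimension $n^{\Omega(1)}$.
\end{abstract}

\section{Introduction}

Many conjectured statistical-computational gaps rest on one recipe. We build a distribution whose first $k$ moments are those of $N(0,I_n)$, hide it by a random rotation, and prove that a broad class of algorithms needs $n^{\Omega(k)}$ resources to notice it. Starting with \cite{DKS17}, this recipe has been applied to Gaussian mixtures, robust and list-decodable estimation, and many other problems; see \cite{DKRS23} and its references.

The class of algorithms is usually that of \emph{statistical query} (SQ) algorithms \cite{Kea98,FGR17}. Such an algorithm sees no samples. It adaptively chooses $q$ functions $f:\R^n\to[-1,1]$, and learns the expectation of each up to an adversarial error $\tau$, the \emph{tolerance}. We measure its complexity by $q/\tau^2$. A companion notion \cite{Hop18} is the low-degree advantage of a planted distribution $P$ over a null distribution $Q$,
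\[
\LDA^{(m)}_{\le k}(P,Q)=\max_{\deg f\le k}\frac{|\E_{P^{\otimes m}}f-\E_{Q^{\otimes m}}f|}{\sqrt{\Var_{Q^{\otimes m}}f}} .
\]

Efficient algorithms that beat SQ lower bounds are known, but there are accepted reasons to consider them irrelevant to Gaussian estimation. Gaussian elimination and its noise-tolerant variant \cite{BKW03} compute over a finite field in a known basis, and a random rotation removes that basis. Lattice basis reduction survives rotations \cite{DK22,ZSWB22}, but is only known to tolerate exponentially small noise.

Jia and Vijayaraghavan \cite{JV26} suggested looking at \emph{robust subspace recovery} \cite{HM13,BCPV19}, where an $\alpha$ fraction of the samples lie on an unknown subspace. Their null distribution is the scale mixture $\Qrot$, the law of $\lambda G$ for independent $\lambda\sim N(0,1)$ and $G\sim N(0,I_n)$. They showed that a small mass on a subspace of constant dimension, although easy to find, can be hidden from $O(\sqrt{\log n/\log\log n})$ moments. They also gave an instance with bounded advantage up to degree $n^{\Omega(1)}$. They conjectured that their problem, or a tractable version with a $d$-dimensional subspace, is hard for SQ algorithms as well.

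\medskip
\noindent{\bf Question:} {\em Can a noise-tolerant polynomial time algorithm beat a superpolynomial SQ lower bound on a Gaussian problem with no preferred coordinates? Does this happen for robust subspace recovery, and in which dimensions?}

\subsection{Our Results}

We answer both questions positively, with the standard Gaussian as the null distribution. Let $P$ be a distribution with mass $\alpha$ on the subspace $S_0=\R^{n-r}\times\{0\}$ of codimension $r$. We observe i.i.d.\ samples under one of two hypotheses.
\begin{itemize}
\item \NULL: the samples are drawn from $N(0,I_n)$.
\item \PLA: a uniformly random orthogonal matrix $U$ is drawn once. The samples are drawn from the image $P_U$ of $P$ under $U$, which has mass $\alpha$ on $S=US_0$.
\end{itemize}
Under both hypotheses, our algorithm only receives noisy samples.

\begin{defn}[$(\rho,p,\eta)$-noisy samples]\label{def:noise}
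Let $\rho\in(0,1]$, $p\in[0,1)$ and $\eta\ge0$. The samples $X_1,\dots,X_m$ are modified in three steps.
\begin{enumerate}
\item \emph{Rerandomization:} each $X_i$ is replaced by a fresh draw from $N(0,I_n)$ with probability $p$.
\item \emph{Gaussian noise:} $W_i=\rho X_i+\sqrt{1-\rho^2}\,G_i$, with independent $G_i\sim N(0,I_n)$.
\item \emph{Adversarial perturbation and rescaling:} an adversary who sees everything outputs $\tilde x_i=\lambda_i(W_i+e_i)$, for any $\lambda_i>0$ and $\norm{e_i}\le\eta$.
\end{enumerate}
\end{defn}

An algorithm \emph{solves the instance to accuracy $\eps$} if the following holds with probability at least $0.99$ under each hypothesis. It names the correct hypothesis, and under \PLA\ it also returns a subspace whose orthogonal projector is within $\eps$ of that of $S$ in operator norm. The relevant inlier fractions are
\begin{equation}\label{eq:alpha}
\alpha_j(r)=\binom{j+r/2}{j}^{-1}=\prod_{i=1}^j\frac{i}{i+r/2}.
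\end{equation}
For hyperplanes, $\alpha_j(1)=\Theta(j^{-1/2})$. In the next two theorems, $C_0$ is a large universal constant and $c_0$ is a small one.

\begin{theorem}[Superpolynomial separation under constant noise]\label{thm:main}
Let $k\ge4$ be even, $r\ge1$, $\alpha=\alpha_{16k}(r)/2$ and $\rho,\eps\in(0,1]$. Suppose that $n\ge B^{C_0}$, where $B=(k/\rho)^k/(\alpha\eps)$. There is a distribution $P$ with mass $\alpha$ on $S_0$ such that:
\begin{enumerate}
\item The moments of every $P_U$ match those of $N(0,I_n)$ up to degree $k$. Hence $\LDA^{(m)}_{\le k}=0$ for all $m$.
\item Even without noise, an SQ algorithm that is correct with probability $2/3$ under each hypothesis has $q/\tau^2\ge\frac13(n/3k)^{k/2}$.
\item If $1-p\ge\exp(-n^{1/4})$ and $\eta\le c_0(1-p)^3\rho^2\eps$, the instance is solved to accuracy $\eps$ from $m=\lceil n^5/(1-p)^4\rceil$ $(\rho,p,\eta)$-noisy samples, in time $O(m^2n)$.
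\end{enumerate}
\end{theorem}

Take $r=1$ and any constants $\rho,p,\eps$. We may then choose $k=\Theta(\log n/\log\log n)$. A fraction $\Theta(\sqrt{\log\log n/\log n})$ of the points lie on a hyperplane, the hyperplane is recovered in a fixed polynomial time, and SQ algorithms need complexity $n^{\Omega(\log n/\log\log n)}$ just to detect it. With less noise the separation becomes exponential.

\begin{theorem}[Exponential separation]\label{thm:exp}
Let $k\ge4$ be even, $r\ge1$, $\alpha=\alpha_{16k}(r)/2$, $\eps\in(0,1]$ and $p\in[0,1)$. Suppose that $n\ge B^{C_0}$, where $B=k/(\alpha\eps(1-p))$. There is a distribution $P$ with mass $\alpha$ on $S_0$ such that:
\begin{enumerate}
\item Properties 1 and 2 of Theorem~\ref{thm:main} hold.
\item If $\eta\le B^{-C_0}$, the instance is solved to accuracy $\eps$ from $m=\lceil n^5/(1-p)^4\rceil$ $(1,p,\eta)$-noisy samples, in time $O(m^2n)$.
\end{enumerate}
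\end{theorem}

For $r=1$ and constant $p,\eps$, this allows $k=n^{\Omega(1)}$. The SQ complexity is then $\exp(n^{\Omega(1)})$, and the advantage is exactly zero up to degree $n^{\Omega(1)}$, for any number of samples. So the failure of the low-degree method on robust subspace recovery does not need a scale mixture as the null. The tolerated perturbation is $\alpha^{O(1)}$, with no other dependence on $n$.

If we do use the null $\Qrot$, both methods fail on one instance with constant noise. Here the Gaussian noise is added at the scale of each sample, so that it preserves $\Qrot$.

\begin{theorem}[Both methods fail for the scale mixture; informal]\label{thm:rot-informal}
Fix constants $b\ge1$ and $\rho,\eps\in(0,1]$. There is an instance with null $\Qrot$ and mass $1/\poly(n)$ on a random hyperplane such that:
\begin{enumerate}
\item $\LDA^{(m)}_{\le n^b}=o(1)$ for every $m=\poly(n)$.
\item The SQ complexity is $n^{\Omega(\log n/\log\log n)}$.
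\item It is solved to accuracy $\eps$ in polynomial time under Gaussian noise with parameter $\rho$.
\end{enumerate}
\end{theorem}

The formal statement is Theorem~\ref{thm:rot}. All of our subspaces have small codimension, and this is necessary.

\begin{theorem}[SQ test]\label{thm:upper}
Let $Q$ be any rotationally invariant distribution on $\R^n\setminus\{0\}$, and let $1\le j,r\le n$. With $n^{O(j)}$ queries of tolerance $n^{-O(j)}$, one can distinguish $Q$ from every distribution with mass at least $2\alpha_j(r)$ on some subspace of codimension $r$.
\end{theorem}

\paragraph{The conjecture of \cite{JV26}.}
By \eqref{eq:alpha}, $(1+r/2)^{-j}\le\alpha_j(r)\le(2j/r)^j$. Suppose that the inlier fraction is at least $1/\poly(n)$. If $r\ge n^{\Omega(1)}$, then Theorem~\ref{thm:upper} applies with $j=O(1)$. So the conjecture is false for these dimensions, which include those of the instances in \cite{JV26}. If $r=n^{o(1)}$, then Theorem~\ref{thm:main} applies with $k\to\infty$ slowly and $\alpha=n^{-o(1)}$, and gives a tractable instance of SQ complexity $n^{\omega(1)}$. Multiplying each sample by an independent $|\lambda|$ turns the null into $\Qrot$ and preserves both conclusions. The conjectured separation therefore exists in codimension $n^{o(1)}$ and not in codimension $n^{\Omega(1)}$.

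\paragraph{Algorithm and noise tolerance.}
The algorithm averages a fixed function of $\ip{x_i,x_j}$ over $j$, keeps the points $x_i$ with a high average, and runs PCA on them. This is the template of Coherence Pursuit \cite{RA17}, with a different function. It does no decoding and never tries to learn $U$. It relies on the inlier distributions that we construct, and is not an algorithm for arbitrary inliers. The adversarial perturbations in Theorem~\ref{thm:main} have constant norm, while \cite{JV26} allow constant relative error on their instances. The degree in Theorem~\ref{thm:main} is nearly the largest possible for statistics of pairs: under constant Gaussian noise, they have inverse polynomial bias only when $k=O(\log n)$ (Proposition~\ref{prop:limit}). We do not obtain an exponential separation under constant Gaussian noise, and we do not refute the low-degree conjecture with Gaussian null and constant noise.

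\paragraph{Comparison to earlier separations.}
Feldman and Ghazi \cite{FG17} showed that queries on tuples of samples can be exponentially stronger than ordinary queries, using linear algebra over a finite field. The counterexamples to the low-degree conjecture in \cite{HW21,BHJK25,Mao26} concern a single string, graph, matrix or tensor. They use a distinguished set of coordinates, apart from one example in \cite{BHJK25} whose null is not a product distribution. See also \cite{CL26} on spectral tests. To our knowledge, Theorem~\ref{thm:main} is the first superpolynomial failure of SQ lower bounds on a rotationally invariant problem with Gaussian null and constant Gaussian noise. It is consistent with the equivalence in \cite{BBH21}, which concerns the statistical dimension, a sufficient condition for SQ hardness that we do not use.

\paragraph{Comparison to non-Gaussian component analysis.}
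Diakonikolas, Kane, Ren and Sun \cite{DKRS23} proved that detecting mass $\alpha$ on a hyperplane has an SQ exponent that tends to infinity as $\alpha\to0$. Their inliers are Gaussian inside the hyperplane, and no noise-tolerant algorithm that beats their bound is known. We change the inlier distribution in all $n-r$ directions. Their general theorem allows a non-Gaussian subspace of dimension $n^{1-\Omega(1)}$, so it does not apply. Our Lemma~\ref{lem:sq} has no such restriction, although it bounds $q/\tau^2$ whereas they obtain an exponential bound on $q$ alone. For hyperplanes, Theorems~\ref{thm:exp} and~\ref{thm:upper} also show that the SQ complexity of their detection problem is $n^{\Theta(1/\alpha^2)}$ for $n^{-c}\le\alpha\le c$.

\subsection{Technical Overview}

\paragraph{A moment that is never observed.}
An inlier in Theorem~\ref{thm:main} is a Gaussian vector whose signs are replaced by a $K$-wise independent string, with $K=64k$. Dual BCH codes provide such strings from a set of only $O((2n)^{K/2})$ codewords \cite{ABI86}; Kuperberg \cite{Kup06} used them in the same way to build cubature formulas. The $K$-th moment is then exactly Gaussian in every direction.

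Now look in the direction of a particular inlier. Another inlier has the same codeword with probability about $(2n)^{-K/2}$, and then its projection is of order $\rho^2\sqrt n$. This event contributes $(c\rho^2)^K$ to the $K$-th moment: the powers of $n$ cancel. Since the total is exactly Gaussian, \emph{the moment of the remaining points is too small by this amount}. A truncated $K$-th moment sees the deficit, even though the sample is far too small to contain the event that causes it. In the direction of an outlier there is no deficit. Isolating the diagonal term of a moment is how one proves lower bounds on the size of designs \cite{DGS77}. Our observation is that a design which nearly meets those bounds can be recognized from few samples, and that this survives noise.

\paragraph{Integer inner products.}
An inlier in Theorem~\ref{thm:exp} has i.i.d.\ coordinates in $\frac1K\Z$, so inner products of inliers lie in $K^{-2}\Z$ in every basis. Squared lengths do too, and one query would detect that. We therefore give every sample a fresh independent length. This changes inner products by a relative error of about $n^{-1/2}$, which destroys integrality for typical pairs. It does not destroy it for pairs that are unusually close to orthogonal, and those make up a $1/\poly(K)$ fraction of all pairs.

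\paragraph{The lower bound.}
In $S_0^\perp$ we use Gauss--Radau quadrature to place an atom at the origin without changing $K$ moments. After normalizing to the sphere the moments are only approximately right, but the error is so small that a nearly uniform component corrects it exactly. The result is a spherical design, and a randomly rotated spherical design is always hard for SQ algorithms.

\section{Preliminaries}

The letters $C,c$ denote positive universal constants that may change between occurrences. They never depend on $C_0$ or $c_0$. We write $x=y\pm z$ for $|x-y|\le z$, and $\hat x=x/\norm x$. Let $\Pi$ be the projector onto $S_0^\perp$, let $\mu$ be the uniform distribution on $\Sph$, and let $\sigma=\sqrt{1-\rho^2}$. Running times count real arithmetic operations and evaluations of elementary functions.

\subsection{Gaussian Facts}

A random vector \emph{matches $k$ moments} if every polynomial of degree at most $k$ has the same expectation as under the standard Gaussian. This property is preserved by rotations and by steps 1 and 2 of Definition~\ref{def:noise}. By independence, it also passes to any number of i.i.d.\ samples.

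Let $\chi_n$ be the law of the length of a standard Gaussian vector in $\R^n$. For $R\sim\chi_n$ and $1\le j\le n$,
\begin{equation}\label{eq:chi}
\Pr\big[R\notin[\sqrt n/2,2\sqrt n]\big]\le2e^{-cn},\qquad \big(\E|R^2/n-1|^j\big)^{1/j}\le C\sqrt{j/n}.
\end{equation}
A $1$-Lipschitz function on $\Sph$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. See \cite{Ver18} for these facts. We also use the elementary inequality
\begin{equation}\label{eq:normalize}
\norm{\hat x-\hat y}\le2\norm{x-y}/\norm x .
\end{equation}

\subsection{Spherical Harmonics}

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, and $d_j$ its dimension, so that $\sum_{j\le k}d_j\le(n+1)^k$. Let $\Gamma_j$ be the Gegenbauer polynomial of degree $j$ for $\Sph$, with $\Gamma_j(1)=1$. It has the parity of $j$, it is bounded by $1$ on $[-1,1]$, and $d_j\Gamma_j(\ip{\cdot,\cdot})$ is the reproducing kernel of $\mathcal H_j$ in $L^2(\mu)$. For $f\in\mathcal H_i$ and $f'\in\mathcal H_j$,
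\begin{equation}\label{eq:schur}
\E_U[f(U\theta)f'(U\theta')]=\mathbf 1[i=j]\,\ip{f,f'}_{L^2(\mu)}\,\Gamma_j(\ip{\theta,\theta'}).
\end{equation}
If $\omega$ is uniform on $\mathbb S^{n-2}$, Laplace's formula says that
\begin{equation}\label{eq:laplace}
\Gamma_j(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\omega_1\big)^j .
\end{equation}
See \cite[Chapter 2]{AH12}. We call a probability distribution on $\Sph$ a \emph{$k$-design} if it agrees with $\mu$ on all polynomials of degree at most $k$.

\section{The Moment Matching Instances}\label{sec:instance}

From now on $K=64k$ and $\alpha=\alpha_{16k}(r)/2$. Since $r\le1/\alpha$, the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:exp} both imply $n\ge C(k+r)^2$, with $C$ as large as we need. The two instances differ only in the distribution of the inliers.

\begin{theorem}\label{thm:design}
Let $y\in\R^{n-r}$ be a centrally symmetric random vector that matches $K$ moments. Let $g\sim N(0,I_{n-r})$, and let $z\in\R^r$ be the independent vector given by Lemma~\ref{lem:radau} with $j=16k$. Define
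\[
Y=\begin{cases}(y,0)&\text{with probability }2\alpha,\\ (g,z)&\text{with probability }1-2\alpha.\end{cases}
\]
If $Y=0$, let $\hat Y$ be a uniform unit vector in $S_0$. There is a function $h$ on $\Sph$ with $|h|\le1/n$ such that
\[
\nu=\tfrac12\,\mathrm{Law}(\hat Y)+\tfrac12(1-h)\mu
\]
is a $k$-design.
\end{theorem}

We let $P$ be the law of $R\Theta$, for independent $R\sim\chi_n$ and $\Theta\sim\nu$. It has mass $\alpha$ on $S_0$ and matches $k$ moments. This gives property 1 of Theorem~\ref{thm:main} for both instances.

\begin{proof}[Proof of Theorem~\ref{thm:design}]
The vector $Y$ is centrally symmetric. In both cases of its definition, the first block is independent of the second and matches $K$ moments. The second block matches $K$ moments by Lemma~\ref{lem:radau}. Hence $Y$ matches $K$ moments.

To pass to $\hat Y$, we use a polynomial that vanishes to high order at $0$ and is very flat at $1$. Let $J=8k$ and
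\[
\beta(t)=\sum_{i=J}^{2J-1}\binom{2J-1}{i}t^i(1-t)^{2J-1-i}.
\]
Then $t^J$ divides $\beta(t)$. The remaining terms of the binomial expansion give, for $t\ge0$,
\[
|1-\beta(t)|\le4^J|t-1|^J(1+|t-1|)^{J}.
\]
The polynomial $(1-\beta(\norm Y^2/n))^2$ has degree less than $8J=K$, so its expectation is the Gaussian one. By Cauchy--Schwarz and \eqref{eq:chi},
\begin{equation}\label{eq:beta}
\E\,|1-\beta(\norm Y^2/n)|\le(CJ/n)^{J/2}\le n^{-J/4}=n^{-2k}.
\end{equation}

Fix $\theta\in\Sph$ and $1\le j\le k$. If $j$ is odd, then $\E\,\Gamma_j(\ip{\theta,\hat Y})=0$ by symmetry. If $j$ is even, then $\norm Y^{2J}\Gamma_j(\ip{\theta,\hat Y})$ is a homogeneous polynomial in $Y$ of degree $2J$. So $\beta(\norm Y^2/n)\Gamma_j(\ip{\theta,\hat Y})$ is a polynomial of degree less than $4J$. Its expectation is the Gaussian one, which is zero because the length and direction of a Gaussian are independent. By \eqref{eq:beta}, $|\E\,\Gamma_j(\ip{\theta,\hat Y})|\le n^{-2k}$.

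Put $h(\theta)=\sum_{j=1}^kd_j\,\E\,\Gamma_j(\ip{\theta,\hat Y})$. Then $|h|\le(n+1)^kn^{-2k}\le1/n$ and $\int h\,d\mu=0$, so $\nu$ is a probability distribution. For $f\in\mathcal H_j$ with $1\le j\le k$, the reproducing property gives $\int fh\,d\mu=\E f(\hat Y)$. Hence $\int f\,d\nu=0$.
\end{proof}

\subsection{An Atom at the Origin}

The next lemma is the classical Gauss--Radau rule for the Laguerre weight. We include the computation because we need the exact weight of the atom.

\begin{lemma}\label{lem:radau}
For $j,r\ge1$ there is a rotationally invariant random vector $z\in\R^r$, with $0<\norm z^2\le C(j+r)$, such that $\alpha_j(r)\delta_0+(1-\alpha_j(r))\,\mathrm{Law}(z)$ matches $4j$ moments.

There is also a polynomial $\Psi$ of degree $j$, whose coefficients have absolute sum at most $2^j$, such that $\Psi(0)=1$ and $\E\,\Psi(\norm g^2/2)^2=\alpha_j(r)$ for $g\sim N(0,I_r)$.
\end{lemma}

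\begin{proof}
Let $b=r/2$. The variable $t=\norm g^2/2$ has density proportional to $t^{b-1}e^{-t}$. We use standard facts about the Laguerre polynomial $L^{(b)}_j$ \cite[Sections 5.1 and 6.31]{Sze75}. It is orthogonal to polynomials of lower degree for the weight $t^be^{-t}$. It has $j$ simple zeros in $(0,C(j+r)]$. It equals $\sum_{i\le j}L_i^{(b-1)}$, so $\E L_j^{(b)}(t)=1$. Finally $L_j^{(b)}(0)=1/\alpha_j(r)$, and
\[
\Psi(t):=\frac{L_j^{(b)}(t)}{L_j^{(b)}(0)}=\sum_{i=0}^j\binom ji\frac{(-t)^i}{(b+1)\cdots(b+i)} .
\]

Take $0$ and the zeros of $\Psi$ as nodes, and give each node the expectation of its Lagrange polynomial as weight. Any polynomial of degree at most $2j$ can be written as $t\Psi f_1+f_2$ with $\deg f_1<j$ and $\deg f_2\le j$. The first term has mean zero and vanishes at the nodes, so the rule is exact up to degree $2j$. Applying it to the squares of the Lagrange polynomials shows that all weights are positive. The Lagrange polynomial of the node $0$ is $\Psi$, so that node has weight $\E\Psi^2=\E\Psi=\alpha_j(r)$.

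Let $z$ have uniform direction, and let $\norm z^2/2$ be a nonzero node chosen in proportion to its weight. The moments of a rotationally invariant law up to degree $4j$ are determined by the first $2j$ moments of its squared length, so the mixture matches $4j$ moments.
\end{proof}

\subsection{Two Inlier Distributions}

\begin{lemma}[Code inliers]\label{lem:code}
There is a centrally symmetric, $K$-wise independent distribution of uniform signs $\zeta\in\{\pm1\}^{n-r}$ in which every string in the support has probability at least $\frac12(2n)^{-K/2}$. For an independent $g\sim N(0,I_{n-r})$, the vector $y=(\zeta_i|g_i|)_i$ is centrally symmetric and matches $K$ moments.
\end{lemma}

\begin{proof}
This is the construction of \cite{ABI86}. Let $\mathbb F$ be a field of characteristic $2$ with $n\le|\mathbb F|<2n$, and fix distinct $\xi_1,\dots,\xi_{n-r}\in\mathbb F$. For uniform $b_0\in\mathbb F_2$ and $b_1,\dots,b_{K/2}\in\mathbb F$, set
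\[
\zeta_i=(-1)^{b_0+\mathrm{Tr}(\sum_lb_l\xi_i^{2l-1})}.
\]
Let $1\le|I|\le K$. The product $\prod_{i\in I}\zeta_i$ has mean zero unless $|I|$ is even and $\sum_{i\in I}\xi_i^e=0$ for all odd $e<K$. By squaring, these sums would then vanish for all $0\le e<K$, which contradicts the invertibility of a Vandermonde matrix. So any $K$ coordinates of $y$ are independent standard Gaussians.
\end{proof}

It is well known that a discrete Gaussian has nearly Gaussian moments, by Poisson summation (see, e.g., \cite{MR07,DKRS23}). A small correction makes them exact.

\begin{lemma}[Lattice inliers]\label{lem:lattice}
There is a symmetric distribution on $\frac1K\Z$ that matches $K$ moments. A vector $y\in\R^{n-r}$ with i.i.d.\ coordinates from this distribution is centrally symmetric and matches $K$ moments.
\end{lemma}

\begin{proof}
For $i\in\Z$ let $w_i=e^{-i^2/2K^2}/(K\sqrt{2\pi})$. For a polynomial $f$ and $g\sim N(0,1)$, Poisson summation gives
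\[
\mathrm{err}(f):=\E f(g)-\sum_iw_if(i/K)=-\sum_{l\ne0}e^{-2\pi^2l^2K^2}\,\E f(g+2\pi\mathrm ilK).
\]
Let $f_0,\dots,f_K$ be the Lagrange polynomials of the nodes $0,1/K,\dots,1$. They satisfy $|f_i(t)|\le(K(|t|+1))^K$ for complex $t$. Since $K\ge256$, for $0\le i\le K$ we get
\[
|\mathrm{err}(f_i)|\le\sum_{l\ne0}e^{-2\pi^2l^2K^2}(9|l|K^2)^K\le e^{-K^2}<w_i .
\]
Add $\mathrm{err}(f_i)$ to $w_i$ for these $i$. The new weights are positive, and they integrate every polynomial of degree at most $K$ exactly. Symmetrize the resulting distribution.
\end{proof}

\section{Extending Hardness to Statistical Queries and Higher Degrees}

The following lemma proves property 2 of Theorem~\ref{thm:main} for both instances.

\begin{lemma}\label{lem:sq}
Let $\Theta$ be drawn from a $k$-design, with $k$ even and $n\ge3$. For every measurable $f:\Sph\to[-1,1]$,
\[
\E_U\Big(\E_\Theta f(U\Theta)-\int f\,d\mu\Big)^2\le(3k/n)^{k/2}.
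\]
Consequently, suppose that a sample is obtained by applying a fixed randomized map to $U\Theta$ under \PLA, and the same map to a uniform unit vector under \NULL. Then an SQ algorithm that is correct with probability $2/3$ under each hypothesis has $q/\tau^2\ge\frac13(n/3k)^{k/2}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $f\mapsto\E_\Theta f(U\Theta)$ is a contraction from $L^2(\mu)$ to the square integrable functions of $U$. So we may expand $f=\sum_jf_j$ in spherical harmonics. By \eqref{eq:schur}, the left side equals
\[
\sum_{j\ge1}\norm{f_j}_{L^2(\mu)}^2\,\E\,\Gamma_j(t),\qquad t=\ip{\Theta,\Theta'},
\]
where $\Theta'$ is an independent copy of $\Theta$. The terms with $j\le k$ vanish. The complex number in \eqref{eq:laplace} has modulus at most $1$, so $|\Gamma_j(t)|\le\E_\omega(t^2+\omega_1^2)^{k/2}$ for $j>k$. The design property gives $\E t^k=\int\theta_1^k\,d\mu\le(k/n)^{k/2}$. Likewise $\E\omega_1^k\le(k/(n-1))^{k/2}$. By Minkowski's inequality, $\E|\Gamma_j(t)|\le(3k/n)^{k/2}$. Since $\sum_j\norm{f_j}^2\le1$, the first claim follows.

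Averaging over the randomized map turns any query into a function $f$ as above. Let the oracle return the null expectation whenever that is a valid answer. Fix the coins of the algorithm, and consider the $q$ queries it makes under \NULL. By Markov's inequality, it receives the same answers under \PLA, except with probability $q\tau^{-2}(3k/n)^{k/2}$ over $U$. This probability must be at least $1/3$.
\end{proof}

We now deduce Theorem~\ref{thm:rot-informal} from Theorem~\ref{thm:main}. We use the idea of \cite{JV26} that polynomials normalized under $\Qrot$ cannot resolve a small neighborhood of the origin. In place of their point mass, we put a shrunken copy of our instance there.

\begin{theorem}\label{thm:rot}
Fix $b\ge1$ and $\rho,\eps\in(0,1]$, and let $n$ be large. Let $P$ be the distribution of Theorem~\ref{thm:main} with $r=1$ and $k=\Theta(\log n/\log\log n)$, and let $\lambda_0=n^{-b-2}$. Draw $\lambda\sim N(0,1)$. Draw $X\sim P_U$ if $|\lambda|\le\lambda_0$, and $X\sim N(0,I_n)$ otherwise. Then $|\lambda|X$ has mass at least $n^{-b-3}$ on the hyperplane $S$. Let $P'_U$ be the law of either $|\lambda|X$ or its noisy version $|\lambda|(\rho X+\sigma G)$, where $G\sim N(0,I_n)$. Then:
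\begin{enumerate}
\item $\LDA^{(m)}_{\le n^b}(P'_U,\Qrot)\le2n^{-k/2}$ for all $U$ and all $m\le n^k$.
\item SQ algorithms need $q/\tau^2\ge\frac13(n/3k)^{k/2}$ to distinguish $P'_U$ from $\Qrot$.
\item The instance is solved to accuracy $\eps$ in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
The mass on $S$ is $\Theta(\alpha\lambda_0)$. Property 2 follows from Lemma~\ref{lem:sq}. The samples are noisy samples in the sense of Definition~\ref{def:noise}, with $1-p=\Pr[|\lambda|\le\lambda_0]=\Theta(\lambda_0)$ and with $|\lambda|$ as the rescaling. So property 3 follows from Theorem~\ref{thm:main}.

For property 1, let $D=\lfloor n^b\rfloor$. A univariate polynomial $F$ of degree at most $D$ satisfies $\norm{F'}\le\sqrt D\norm F$ and $|F(0)|\le\sqrt{D+1}\norm F$ in the Gaussian $L^2$ norm. Both facts follow from the expansion in normalized Hermite polynomials, whose values at $0$ are at most $1$ in absolute value.

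Let $f$ have degree at most $D$ and $\E_{\Qrot}f^2=1$, and let $f_j$ be its homogeneous part of degree $j$. Apply the two facts to $F(\lambda)=f(\lambda x)$, for which $F^{(j)}(0)=j!f_j(x)$, and average over $x\sim N(0,I_n)$. This gives $\norm{f_j}\le(D+1)^{(j+1)/2}/j!$ in the Gaussian $L^2$ norm. Write $f_j(x)=\ip{A,x^{\otimes j}}$ with $A$ symmetric. The degree $j$ Hermite component of $f_j$ has norm $\sqrt{j!}\norm A_F$, so $|f_j(x)|\le\norm{f_j}\norm x^j$.

Given $\lambda$, the length of a sample divided by $|\lambda|$ has law $\chi_n$ under both distributions (Lemma~\ref{lem:basic}). The $j$-th moment of $\chi_n$ is at most $(n+2j)^{j/2}\le(3n)^{j/2}j!$. The two distributions differ only when $|\lambda|\le\lambda_0$, and the terms with $j\le k$ cancel. Hence
\[
|\E_{P'_U}f-\E_{\Qrot}f|\le2\sum_{j>k}\big(\lambda_0(D+1)\sqrt{3n}\big)^j\le n^{-k}.
\]
So the single-sample advantage is at most $n^{-k}$. By the tensorization lemma of \cite[Section 4]{JV26}, a single-sample advantage of $\Delta$ gives an $m$-sample advantage of at most $\sqrt{(1+\Delta^2)^m-1}$. This proves property 1.
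\end{proof}

\section{A Noise-Tolerant Algorithm from Pairwise Inner Products}

The algorithm is shown in Figure~\ref{fig:alg}. It commutes with rotations, so we assume that $U$ is the identity.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Pairwise Scoring Algorithm}\end{center}
\textbf{Input:} Samples $\tilde x_1,\dots,\tilde x_m$, the codimension $r$, the inlier rate $a=(1-p)\alpha$, a function $\phi:\R\to[-1,1]$, its null mean $s_0=\int\phi(n\theta_1)\,d\mu(\theta)$, and a margin $\gamma$.\\
\textbf{Output:} \NULL, or \PLA\ with a subspace of codimension $r$.
\begin{enumerate}
\item Set $v_i=\sqrt n\,\tilde x_i/\norm{\tilde x_i}$.
\item Compute the scores $\tilde s_i=\frac1m\sum_{j}\phi(\ip{v_i,v_j})$, and let $I=\{i:\tilde s_i>s_0+2\gamma\}$.
\item If $|I|<am/2$, output \NULL.
\item Otherwise output \PLA\ and the span of the top $n-r$ eigenvectors of $\sum_{i\in I}v_iv_i^\top$.
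\end{enumerate}
\end{tcolorbox}
\caption{The algorithm for both instances. Only $\phi$ and $\gamma$ differ between them.}\label{fig:alg}
\end{figure}

Let $W=\rho R\Theta+\sigma G$ be a sample after steps 1 and 2 of Definition~\ref{def:noise}, and let $V=\sqrt n\,\hat W$. Under \PLA, the direction $\Theta$ has one of three types.
\begin{itemize}
\item With probability $p$ it is \emph{uniform}.
\item With probability $(1-p)/2$ it is a \emph{corrector}, drawn from $(1-h)\mu$. Every event has at most twice the probability for a corrector that it has for a uniform sample.
\item With probability $(1-p)/2$ it has \emph{type $Y$}, meaning that $\Theta=\hat Y$. It is an \emph{inlier} if moreover $Y=(y,0)$.
\end{itemize}
A sample is an inlier with probability $a$. All other samples are \emph{outliers}. For $\norm v=\sqrt n$ define
\[
s(v)=\E\,\phi(\ip{v,V}),\qquad s_Y(v)=\E[\phi(\ip{v,V})\mid\text{type }Y].
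\]
A uniform sample contributes exactly $s_0$ for every $v$, and $|h|\le1/n$. Therefore
\begin{equation}\label{eq:score}
s(v)-s_0=\frac{1-p}2\Big(s_Y(v)-s_0\pm\frac1n\Big).
\end{equation}
Call a sample \emph{typical} if it is an inlier with $s(V)\ge s_0+3\gamma$, or an outlier with $s(V)\le s_0+\gamma$. Under \NULL\ we have $s\equiv s_0$, so every sample is a typical outlier.

\begin{theorem}\label{thm:alg}
Let $\delta=a\rho^2\eps$ and $\gamma\in(0,1]$, and let $\phi:\R\to[-1,1]$ be $L$-Lipschitz. Suppose that a sample is atypical with probability at most $c_0\delta^2$, and that
\[
\eta\le c_0\min\Big\{\rho^2\eps,\frac{\gamma\delta^2}L\Big\},\qquad n\ge\frac1{c_0\alpha\rho^4\eps^2},\qquad\frac1{c_0}\Big(n^4+\frac{n^2}{\gamma^2\delta^2}\Big)\le m\le e^{\sqrt n}.
\]
Then the algorithm solves the instance to accuracy $\eps$ from $m$ $(\rho,p,\eta)$-noisy samples, in time $O(m^2n)$.
\end{theorem}

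The proof uses the following lemma.

\begin{lemma}\label{lem:basic}
Given the type and the value of $\Theta$, the length $\norm W$ has law $\chi_n$. For every unit vector $u$ we have $\E\ip{u,V}^4\le C$, and the same holds conditionally on type $Y$. For both inlier distributions,
\[
\big\lVert\E[VV^\top\mid\mathrm{inlier}]-(I_n-\rho^2\Pi)\big\rVert\le C/\sqrt{\alpha n}.
\]
\end{lemma}

\begin{proof}
The law of $\norm{\rho R\theta+\sigma G}$ does not depend on the unit vector $\theta$, and it is $\chi_n$ when $\theta$ is uniform. Since $W$ matches four moments,
\[
\E\ip{u,V}^4\le16\,\E\ip{u,W}^4+n^2\Pr[\norm W<\sqrt n/2]\le C.
\]
The case $p=0$ gives the bound $2C$ conditionally on type $Y$, and the bound $C/\alpha$ conditionally on being an inlier.

For both inlier distributions, the coordinates of $\hat y$ are uncorrelated and have equal second moments. So
\[
\E[WW^\top\mid\text{inlier}]=\rho^2\frac n{n-r}(I_n-\Pi)+\sigma^2I_n,
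\]
which is within $2r/n\le2/(\alpha n)$ of $I_n-\rho^2\Pi$. Finally, $\ip{u,W}^2-\ip{u,V}^2=\ip{u,V}^2(\norm W^2/n-1)$. By Cauchy--Schwarz, its mean over inliers is at most $\sqrt{C/\alpha}\sqrt{2/n}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $V_i=\sqrt n\,\hat W_i$. We use six events, each of probability at least $0.999$ when $c_0$ is small.

By \eqref{eq:chi}, all $\norm{W_i}$ are at least $\sqrt n/2$, and so $\norm{v_i-V_i}\le4\eta$ by \eqref{eq:normalize}. Next, $\frac1m\sum_iV_i^{\otimes4}$ has mean squared Frobenius distance at most $n^4/m$ from its expectation. By Markov's inequality and Lemma~\ref{lem:basic},
\begin{equation}\label{eq:fourth}
\frac1m\sum_i\ip{u,V_i}^4\le C\qquad\text{for all unit vectors }u.
\end{equation}

\paragraph{Few points are misclassified.}
Let $\bar s_i=\frac1m\sum_j\phi(\ip{V_i,V_j})$. Then $\E(\bar s_i-s(V_i))^2\le5/m$. Applying \eqref{eq:fourth} in the directions $v_i-V_i$ gives
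\[
\frac1m\sum_i|\tilde s_i-\bar s_i|\le\frac L{m^2}\sum_{i,j}\big(2|\ip{v_i-V_i,V_j}|+16\eta^2\big)\le CL\eta .
\]
Let $M$ be the symmetric difference between $I$ and the set of inliers. If $i\in M$, then sample $i$ is atypical, or $|\bar s_i-s(V_i)|\ge\gamma/2$, or $|\tilde s_i-\bar s_i|\ge\gamma/2$. Two more applications of Markov's inequality give
\[
\frac{|M|}m\le C\Big(c_0\delta^2+\frac1{m\gamma^2}+\frac{L\eta}\gamma\Big)\le Cc_0\delta^2\le\frac a{10}.
\]

\paragraph{\NULL\ case (soundness).}
Here $I=M$, so the algorithm outputs \NULL.

\paragraph{\PLA\ case (completeness).}
By Chebyshev's inequality there are $(1\pm0.1)am$ inliers. So $|I|=(1\pm0.2)am$, and the algorithm outputs \PLA.

The matrix $\frac1{am}\sum_{i\text{ inlier}}V_iV_i^\top$ has mean squared Frobenius distance at most $n^2/(am)$ from $\E[VV^\top\mid\text{inlier}]$. By Markov's inequality and Lemma~\ref{lem:basic}, it is within $C\sqrt{c_0}\rho^2\eps$ of $I_n-\rho^2\Pi$ in operator norm. By \eqref{eq:fourth} and Cauchy--Schwarz, summing over $I$ in place of the inliers changes it by at most
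\[
\frac Ca\sqrt{|M|/m}\le C\sqrt{c_0}\rho^2\eps .
\]
Replacing $V_i$ by $v_i$ changes $(\frac1{am}\sum_{i\in I}\ip{u,V_i}^2)^{1/2}$ by at most $8\eta$ for each unit $u$, so it changes the matrix by at most $C\eta$. Altogether,
\[
\Big\lVert\frac1{am}\sum_{i\in I}v_iv_i^\top-(I_n-\rho^2\Pi)\Big\rVert\le\rho^2\eps/4 .
\]
The matrix $I_n-\rho^2\Pi$ has top eigenspace $S_0$ and spectral gap $\rho^2$. By the Davis--Kahan theorem, the output has error at most $\eps$.
\end{proof}

\subsection{Code Inliers under Constant Gaussian Noise}

We now prove property 3 of Theorem~\ref{thm:main}, with $y$ from Lemma~\ref{lem:code}. Define
\[
\kappa=\alpha\Big(\frac{\rho^2}{200}\Big)^K,\qquad T=2K\Big(\frac2\kappa\Big)^{1/K},\qquad\gamma_0=\frac\kappa{T^K},\qquad\psi(t)=\min\{|t|/T,1\}^K .
\]
We run the algorithm with $\phi(t)=-\psi(t/\sqrt n)$ and $\gamma=(1-p)\gamma_0/16$. Since $T\ge K$, the function $\psi$ is $1$-Lipschitz, and so $L=n^{-1/2}$. Both $T$ and $1/\gamma_0$ are at most $B^C$. They are therefore at most any fixed small power of $n$, if $C_0$ is large.

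Let $Z=\rho Y+\sigma G$, which matches $K$ moments. For a unit vector $u$, set
\[
H(u)=\E\,\psi(\ip{u,Z}),\qquad H_0=\E_{g\sim N(0,1)}\psi(g).
\]
The first claim says that normalizing the samples has little effect.

\begin{claim}\label{claim:normal}
For every unit vector $u$, we have $s_Y(\sqrt nu)-s_0=H_0-H(u)\pm Cn^{-1/4}$.
\end{claim}

\begin{proof}
A sample of type $Y$ satisfies
\[
V=\frac{\sqrt nR}{\norm W\norm Y}\,\rho Y+\frac{\sqrt n}{\norm W}\,\sigma G .
\]
Each of $R^2$, $\norm W^2$ and $\norm Y^2$ has mean $n$ and variance $2n$. So both fractions are $1\pm Cn^{-1/4}$, except with probability $Cn^{-1/2}$. Also $\E|\ip{u,Y}|\le1$ and $\E|\ip{u,G}|\le1$. Since $\psi$ is bounded and $1$-Lipschitz, $s_Y(\sqrt nu)=-H(u)\pm Cn^{-1/4}$. The same argument with a standard Gaussian in place of $Y$ gives $s_0=-H_0\pm Cn^{-1/4}$.
\end{proof}

The next claim is the main step.

\begin{claim}[Inliers see a deficit]\label{claim:in}
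An inlier satisfies $H(\hat W)\le H_0-\gamma_0/2$, except with probability $Ce^{-c\rho^2n}$.
\end{claim}

\begin{proof}
Let the inlier come from $y=(\zeta_i|g_i|)_i$, and regard $\zeta$ as a vector in $S_0$. Then
\[
\ip{\zeta,W}=\rho R\,\frac{\sum_i|g_i|}{\norm g}+\sigma\ip{\zeta,G}.
\]
Except with probability $Ce^{-c\rho^2n}$, we have $R\ge\sqrt n/2$, $\sum_i|g_i|\ge n/4$, $\norm g\le2\sqrt n$, $\norm W\le2\sqrt n$ and $|\ip{\zeta,G}|\le\rho n/32$. In that case $u=\hat W$ satisfies $\ip{\zeta,u}\ge\rho\sqrt n/64$. Fix such $u$ and $\zeta$.

Now draw a fresh $Z$. Let $\mathcal E$ be the event that it comes from an inlier with the same string $\zeta$. By Lemma~\ref{lem:code},
\[
\Pr[\mathcal E]\ge\alpha(2n)^{-K/2},\qquad\E[\ip{u,Z}\mid\mathcal E]=\rho\sqrt{2/\pi}\,\ip{\zeta,u}\ge\frac{\rho^2\sqrt n}{100}\ge2T .
\]
By Jensen's inequality on $\mathcal E$,
\[
\E\big(\ip{u,Z}^K-T^K\big)_+\ge\alpha(2n)^{-K/2}\cdot\frac12\Big(\frac{\rho^2\sqrt n}{100}\Big)^K\ge\kappa .
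\]
Since $Z$ matches $K$ moments, $\E\ip{u,Z}^K=(K-1)!!$. Hence
\[
T^KH(u)=\E\ip{u,Z}^K-\E\big(\ip{u,Z}^K-T^K\big)_+\le(K-1)!!-\kappa .
\]
A standard Gaussian loses less from the truncation. Its $2K$-th moment is at most $(2K)^K$, so
\[
T^KH_0\ge(K-1)!!-(2K)^K/T^K=(K-1)!!-\kappa/2 .
\]
Subtract the two bounds and divide by $T^K$.
\end{proof}

\begin{claim}[Outliers do not]\label{claim:out}
An outlier of any type satisfies $|s_Y(V)-s_0|\le Cn^{-1/4}$, except with probability $Ce^{-c\sqrt n}$.
\end{claim}

\begin{proof}
The function $u\mapsto s_Y(\sqrt nu)$ has mean $s_0$ under $\mu$. It is $C$-Lipschitz, because $\psi$ is $1$-Lipschitz and the projections of a sample of type $Y$ have bounded moments (Lemma~\ref{lem:basic}). Concentration on the sphere proves the claim for uniform samples, and hence for correctors.

Suppose that $W$ comes from $Y=(g,z)$. Replace $z$ by an independent $g'\sim N(0,I_r)$, keeping $g$, $R$ and $G$. This gives a standard Gaussian vector $W'$. Since $k+r\le\sqrt n$, we have $\norm{z-g'}\le Cn^{1/4}$, except with probability $Ce^{-c\sqrt n}$. By \eqref{eq:chi} and two applications of \eqref{eq:normalize}, $\norm{\hat W-\hat W'}\le Cn^{-1/4}$, with a failure probability of the same order. As $\hat W'$ is uniform, the Lipschitz bound completes the proof.
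\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only property 3 remains. By the three claims and \eqref{eq:score}, the following holds except with probability $Ce^{-c\sqrt n}$. An inlier has
\[
s(V)-s_0\ge\frac{1-p}2\Big(\frac{\gamma_0}2-Cn^{-1/4}\Big)\ge3\gamma,
\]
and an outlier has $s(V)-s_0\le C(1-p)n^{-1/4}\le\gamma$.

We check the hypotheses of Theorem~\ref{thm:alg}. We have $\delta\ge(1-p)/B\ge e^{-n^{1/4}}/B$, so $Ce^{-c\sqrt n}\le c_0\delta^2$. Next,
\[
\gamma\delta^2/L\ge(1-p)^3\sqrt n\,B^{-C}\ge(1-p)^3,
\]
so our bound on $\eta$ suffices. Finally, $\alpha\rho^4\eps^2\ge B^{-2}$ and $(\gamma\delta)^{-2}\le B^C/(1-p)^4$. These give the conditions on $n$ and $m$.
\end{proof}

\subsection{Lattice Inliers under Additive Perturbations}

We now prove Theorem~\ref{thm:exp}, with $y$ from Lemma~\ref{lem:lattice}. Here $\rho=1$, so $V=\sqrt n\,\Theta$. Let $\Lambda=C_1B^2$, where the constant $C_1$ is large in terms of $c_0$, and $C_0$ is large in terms of $C_1$. We use
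\[
w=\frac{\sqrt n}{6K^2\Lambda},\qquad\phi(t)=\cos(2\pi K^2t)\,(1-|t|/w)_+,\qquad\gamma=\frac a{4\Lambda^2}.
\]
Then $w\ge1$ and $L\le7K^2$. Let $s_{\rm in}(v)=\E[\phi(\ip{v,V})\mid\text{inlier}]$.

\begin{claim}[Inliers are in phase]\label{claim:phase}
An inlier satisfies $s_{\rm in}(V)\ge\Lambda^{-2}$, except with probability $4\Lambda^{-2}$.
\end{claim}

\begin{proof}
Call $y$ \emph{regular} if $|\norm y^2-n|\le\Lambda\sqrt n$ and $\sum_i|y_i|^3\le n^{5/4}$. We have $\E(\norm y^2-n)^2=2(n-r)+r^2\le3n$. So $y$ is regular except with probability $3\Lambda^{-2}+Cn^{-1/4}\le4\Lambda^{-2}$.

Let $y,y'$ be regular, and let $t=n\ip{\hat y,\hat y'}$. Then $|t-\ip{y,y'}|\le|t|\Lambda/\sqrt n$. If $|t|\le w$, it follows that $K^2t$ is within $1/6$ of the integer $K^2\ip{y,y'}$, so $\cos(2\pi K^2t)\ge1/2$. Hence $\phi(t)\ge0$ for every regular pair. If also $|\ip{y,y'}|\le w/4$, then $|t|\le w/2$ and $\phi(t)\ge1/4$.

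Fix a regular $y$, and draw $y'$ from the inlier distribution. By the Berry--Esseen theorem, the distribution function of $\ip{\hat y,y'}$ is within $C\sum_i|\hat y_i|^3\le Cn^{-1/4}$ of the standard Gaussian one. So
\[
\Pr\big[|\ip{y,y'}|\le w/4\big]\ge\frac{cw}{\sqrt n}-Cn^{-1/4}\ge\frac c{K^2\Lambda}.
\]
Allowing for irregular $y'$, we get $s_{\rm in}(\sqrt n\hat y)\ge c/(K^2\Lambda)-8\Lambda^{-2}\ge\Lambda^{-2}$.
\end{proof}

\begin{claim}[Outliers are not]\label{claim:osc}
For every $v$ with $\norm v=\sqrt n$ and $\norm{(I_n-\Pi)v}\ge\sqrt n/2$,
\begin{equation}\label{eq:sin}
s(v)-s_0=a\,s_{\rm in}(v)\pm C/\sqrt n .
\end{equation}
An outlier of any type satisfies $|s(V)-s_0|\le Cn^{-1/8}$, except with probability $Cn^{-1/4}$.
\end{claim}

\begin{proof}
Integration by parts shows that $|\int_{-\infty}^t\phi|\le3/(2\pi K^2)\le1$ for all $t$. Let $\omega$ be a uniform unit vector in a space of dimension between $n/3$ and $n$. The density of $\omega_1$ is unimodal and at most $C\sqrt n$. So the density of $A\omega_1+b$ has total variation at most $C\sqrt n/|A|$. A second integration by parts gives
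\begin{equation}\label{eq:osc}
|\E\,\phi(A\omega_1+b)|\le C/\sqrt n\qquad\text{whenever }|A|\ge n/10 .
\end{equation}

Let $V$ be a uniform sample or an outlier of type $Y$. Its projection onto $S_0$ is $\ell\omega$, where $\omega$ is a uniform unit vector in $S_0$ that is independent of $(\ell,\Pi V)$. Moreover $\ell\ge\sqrt n/2$, except with probability $C/\sqrt n$. Conditioning on $(\ell,\Pi V)$ and using \eqref{eq:osc} gives $|\E\,\phi(\ip{v,V})|\le C/\sqrt n$ for every $v$ as in the claim. Thus $|s_0|\le C/\sqrt n$ and $s_Y(v)=2\alpha s_{\rm in}(v)\pm C/\sqrt n$. Now \eqref{eq:sin} follows from \eqref{eq:score}.

For the same $V$, and for independent inliers $V'$ and $V''$,
\[
\E\,s_{\rm in}(V)^2=\E\big[\phi(\ip{V,V'})\,\phi(\ip{V,V''})\big].
\]
We have $\E\ip{V',V''}^2=n^2/(n-r)\le2n$. So except with probability $C/\sqrt n$, three things hold: the component of $V''$ orthogonal to $V'$ has length at least $\sqrt n/2$; $\ell\ge\sqrt n/2$; and $\ip{\omega,\hat V'}^2\le1/2$. Condition on such values of $V'$, $V''$, $\ell$ and $\ip{\omega,V'}$. The first factor is then fixed. The direction of the rest of $\omega$ is uniform in $S_0\cap(V')^\perp$, so \eqref{eq:osc} applies to the second factor. Hence $\E\,s_{\rm in}(V)^2\le C/\sqrt n$.

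By Markov's inequality, $|s_{\rm in}(V)|\le n^{-1/8}$ except with probability $Cn^{-1/4}$. With \eqref{eq:sin}, this proves the last statement for these two types, and hence also for correctors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Property 1 follows from Theorem~\ref{thm:design} and Lemma~\ref{lem:sq}. By Claim~\ref{claim:phase} and \eqref{eq:sin}, an inlier has $s(V)-s_0\ge4\gamma-C/\sqrt n\ge3\gamma$, except with probability $4\Lambda^{-2}$. By Claim~\ref{claim:osc}, an outlier has $s(V)-s_0\le Cn^{-1/8}\le\gamma$, except with probability $Cn^{-1/4}$. Since $\delta=a\eps\ge1/B$, a sample is atypical with probability at most $c_0\delta^2$.

Finally, $1/\gamma$, $1/\delta$ and $L$ are bounded by fixed powers of $B$ that do not depend on $C_0$. So the other hypotheses of Theorem~\ref{thm:alg} follow from $n\ge B^{C_0}$, $\eta\le B^{-C_0}$ and the choice of $m$.
\end{proof}

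\section{Limits of the Separation}

\subsection{An SQ Test for Large Codimension}

The polynomial that determines the weight of the atom in Lemma~\ref{lem:radau} also detects any heavier atom.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $\hat 0=0$. Query all monomials in $\hat x$ of degree at most $4j$. They take values in $[-1,1]$. Under $Q$ the vector $\hat x$ is uniform, so their null expectations are known.

Suppose that the distribution has mass at least $2\alpha_j(r)$ on a subspace $S$ of codimension $r$, and let $\Pi_\perp$ be the projector onto $S^\perp$. With $\Psi$ from Lemma~\ref{lem:radau}, define
\[
F(u)=\E_{R\sim\chi_n}\,\Psi\big(R^2\norm{\Pi_\perp u}^2/2\big)^2 .
\]
This is a nonnegative polynomial of degree $4j$ that equals $1$ on $S$. So $\E F(\hat x)\ge2\alpha_j(r)$ under the planted distribution. Under $Q$ the vector $R\hat x$ is a standard Gaussian, so $\E F(\hat x)=\alpha_j(r)$.

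The coefficients of $\norm{\Pi_\perp u}^2$ have absolute sum at most $n^2$. So those of $F$ have absolute sum at most $4^jn^{4j}\,\E R^{4j}\le n^{Cj}$. Since $\alpha_j(r)\ge(1+n/2)^{-j}$, the expectation of some monomial differs from its null value by at least $n^{-C'j}$, for a universal $C'$. Use one third of this number as the tolerance, and output \PLA\ if some answer is farther than the tolerance from its null value.
\end{proof}

\subsection{Pairs of Samples under Constant Noise}

The proof of our last statement follows the Fourier inversion approach of \cite{HKK26}.

\begin{prop}\label{prop:limit}
For each $\rho<1$ there are $C_\rho,c_\rho>0$ with the following property. Let $P$ be any distribution on $\R^n$ that matches $k$ moments, where $16\le k\le n$. Draw $U$, and let $W,W'$ be two samples from $P_U$ after Gaussian noise with parameter $\rho$. Then the law of $(W,W')$ is within total variation distance $C_\rho e^{-c_\rho k}$ of $N(0,I_{2n})$.
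\end{prop}

\begin{proof}
Both laws are invariant under rotating the two vectors together. It therefore suffices to compare the laws of
\[
A=n^{-1/2}\big(\norm W^2-n,\ \sqrt2\ip{W,W'},\ \norm{W'}^2-n\big)\in\R^3 .
\]
Given the noiseless samples, $\ip{\xi,A}$ is a quadratic polynomial in the $2n$ noise variables. Its quadratic part has eigenvalues $\sigma^2\lambda_1/\sqrt n$ and $\sigma^2\lambda_2/\sqrt n$, each repeated $n$ times, where $\lambda_1^2+\lambda_2^2=\norm\xi^2$. For real $\lambda,b$ and $g\sim N(0,1)$, we have $|\E e^{\mathrm i(\lambda g^2+bg)}|\le(1+4\lambda^2)^{-1/4}$. So both characteristic functions of $A$ are bounded by $(1+4\sigma^4\norm\xi^2/n)^{-n/4}$. The integral of this bound over $\norm\xi\ge c\sqrt k$ is at most $C_\rho e^{-c_\rho k}$.

Let $j$ be the largest even integer that is at most $k/2$. The first $j$ moments of $\ip{\xi,A}$ are the same under both laws. By \eqref{eq:chi}, the $j$-th moment is at most $(C\norm\xi\sqrt j)^j$. By Taylor's theorem, the characteristic functions differ by at most $2(C\norm\xi\sqrt j)^j/j!$, which is at most $2^{1-j}$ for $\norm\xi\le c\sqrt k$.

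By Fourier inversion, the two densities of $A$ differ by at most $C_\rho e^{-c_\rho k}$ everywhere. By Markov's inequality for the $j$-th moments, both laws put mass at most $2^{-j}$ outside a ball of radius $C\sqrt k$. Integrating over that ball and adjusting the constants completes the proof.
\end{proof}

\end{document}
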